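# Sharp Robustness Limits for Linear Distributed Secondary Frequency Control through MTDC Transmission Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately asynchronous AC areas can share reserves through a multi-terminal HVDC grid, if stability must hold on every DC grid and every communication graph despite implementation errors. The model is linearized, with identical areas and resistive lines. The controllers are linear time-invariant laws of any order that interact through the communication Laplacian.

If the voltage sensor gains may differ by a factor $\rho$, the static sharing error and the mean voltage error under DC-side disturbances obey
$$e^{\rm gen}\ge \frac{\beta}{\beta+\mu e^V},\qquad \beta=\frac12-\frac{\sqrt\rho}{1+\rho},$$
where $\mu$ is the algebraic connectivity of the DC grid. If instead the two directions of a communication link may have unequal weights, however slightly, the bound holds with $\beta=1/2$. Droop control without communication has $\beta=1$. Both bounds are sharp: the distributed averaging controller of Andreasson et al. approaches them as its consensus gain grows. For controllers that share exactly, the best possible tolerance to either error on $n$ terminals is $2^{-\Theta(n)}$.

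## I. Introduction

High-voltage direct current (HVDC) links are the standard means of carrying power through long cables and between AC systems that are not synchronized. When several converters are joined in a multi-terminal HVDC (MTDC) grid, the AC areas behind them can pool their frequency control reserves. Power moves through such a grid only if the DC voltages differ, and the converters use the same voltages to detect an imbalance. Under droop control, tight voltage regulation and fair sharing are therefore in conflict. A secondary control layer with communication is meant to resolve this conflict.

In [1], Andreasson, Wiget, Dimarogonas, Johansson and Andersson add a distributed averaging integrator to their droop controller from [2]. The closed loop is stable for all gains, all DC grids and all undirected communication graphs, and the two graphs need not be related. Static errors remain, however, and the authors point out that these could in theory be zero. In [3] the errors are removed in a high-gain limit, but one communication Laplacian must be proportional to that of the DC grid.

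For DC microgrids, exact sharing on arbitrary connected undirected graphs is obtained in [4], and in [5] under conditions on the ratings or the graphs. An example in [5] shows that stability can fail without such conditions. For AC systems, directed communication is handled in [6] by a gain that is small enough for the given network. In [7], accuracy is traded for robustness within the family of leaky integrators. In [8], certain consensus protocols are shown to lose stability as the network grows. Local stability certificates for given devices are developed in [9], [10], and converse multiplier theorems in [11]. None of these works determines the best sharing that a controller can achieve when its topology-independent stability must have a margin.

In this paper we answer that question for the linearized model of [1] with identical areas. We allow every linear time-invariant controller that is the same in all areas and interacts through the communication Laplacian, with any number of states, exchanged signals and hops. There are three results.

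1. We find the exact frontier between sharing error and mean voltage error under DC-side disturbances, for each spread of the voltage sensor gains and each asymmetry of the link weights. If any asymmetry at all must be tolerated on networks of every size, communication can at most halve the voltage error that droop control needs for the same sharing error.
2. We compute the exact gain margin of the controller of [1], and show that it approaches both frontiers as its consensus gain grows.
3. For every controller in the class that shares exactly, a relative error $\varepsilon$ in a single sensor or link weight gives an unstable system with $O(\log(1/\varepsilon))$ terminals. This order cannot be improved.

Section II fixes the notation, and Section III gives the model and the objectives. Section IV recalls the controller of [1]. Section V derives the margins and the frontier, and Section VI treats exact sharing. Section VII gives numerical examples, and Section VIII concludes.

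## II. Preliminaries

A graph on $n$ vertices with weights $c_{ij}\ge0$ has the Laplacian $(\mathcal Lx)_i=\sum_jc_{ij}(x_i-x_j)$. It has *asymmetry at most* $\kappa\ge 1$ if $c_{ij}\le\kappa c_{ji}$ for all $i,j$, and it is *symmetric* if this holds with $\kappa=1$. We write $1_n$ for the vector of ones, $e_i$ for a unit vector and $\|\cdot\|$ for the Euclidean norm. We use three standard facts.

First, a strongly connected graph has a positive vector $\pi$ with $\pi^T\mathcal L=0$. By the Markov chain tree theorem [12], $\pi_i$ is proportional to the sum, over the spanning trees directed towards $i$, of the product of their weights. Changing the root reverses at most $n-1$ edges. Asymmetry at most $\kappa$ therefore implies
$$\pi_i/\pi_j\le\kappa^{n-1}.\tag{1}$$

Second, let $\psi_p(z)=|z|^{p-2}z$ for $p>1$, with $\psi_p(0)=0$. Young's inequality gives $\operatorname{Re}[\overline{\psi_p(z)}(z-z')]\ge(|z|^p-|z'|^p)/p$. Hence $\mathcal L$ is accretive in the sense of [13]:
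$$\sum_i\pi_i\operatorname{Re}\big[\overline{\psi_p(x_i)}\,(\mathcal Lx)_i\big]\ge0\qquad\forall x\in\mathbb C^n.\tag{2}$$

Third, let $L$ be symmetric and positive semidefinite, and let the $k$ columns of $S$ be a basis of its kernel. Diagonalizing $L$ shows that, for every square matrix $W$,
$$\det(L+yW)=c_L\,y^k\det(S^TWS)+O(y^{k+1})\quad\text{as }y\to0,\tag{3}$$
where $c_L>0$ does not depend on $W$.

## III. Model and problem setup

We consider $n$ identical AC areas, each connected to one terminal of a resistive DC grid. All variables are deviations from nominal values, and the nominal voltage is one. The linearized dynamics are
$$C\dot V=-\mathcal L_RV+P^{\rm inj}+P^{\rm dc},\tag{4}$$
$$m\dot\omega=P^{\rm gen}+P^m-P^{\rm inj}.\tag{5}$$
Here $V$ and $\omega$ are the DC voltages and AC frequencies, $C,m>0$, and $\mathcal L_R$ is the symmetric Laplacian of the line conductances. The control inputs are the generation $P^{\rm gen}$ and the converter injection $P^{\rm inj}$. The disturbance $P^m$ acts on the AC side.

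This is the model of [1] with one addition, the DC-side disturbance $P^{\rm dc}$. It represents, for example, offshore wind infeed or losses. The measured voltages are $U=\Gamma V$, where $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ contains the sensor gains.

Let $\mathcal L_c$ be the Laplacian of the communication graph.

**Assumption 1.** The controller has the form
$$\begin{bmatrix}\dot z\\P^{\rm gen}\\P^{\rm inj}\end{bmatrix}=\Big(\sum_k\Phi_k\otimes\mathcal L_c^k\Big)\begin{bmatrix}z\\\omega\\U\end{bmatrix},\tag{6}$$
with finitely many real matrices $\Phi_0,\Phi_1,\dots$ that do not depend on $n$ or on the graphs.

Assumption 1 is in force throughout. The local state $z_i$ has any finite dimension, and it may include turbine and converter dynamics.

Let $\mathcal A(\mathcal L_c)$ be the state matrix of the subsystem with state $(\omega,z)$ and inputs $U,P^m$. Eliminating this state gives
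$$P^{\rm inj}=-K(s,\mathcal L_c)U+H(s,\mathcal L_c)P^m.\tag{7}$$
On a left or right eigenvector of $\mathcal L_c$ with eigenvalue $\lambda$, these matrices act as scalars $K(s,\lambda)$ and $H(s,\lambda)$. We define the admittance $Y(s,\lambda)=Cs+K(s,\lambda)$. The characteristic polynomial of the closed loop is
$$C^{-n}\det\big(sI-\mathcal A(\mathcal L_c)\big)\,\det\big(CsI+\mathcal L_R+K(s,\mathcal L_c)\Gamma\big).\tag{8}$$
For a fixed graph, the first determinant is nonzero for all sufficiently small $s>0$.

We call a system *unstable* if it has an eigenvalue with positive real part.

**Objective 1.** The controller should have one of the following properties, for all $n$, all connected DC grids and all connected communication graphs, with arbitrary weights.

- It *tolerates the gain spread* $\rho>1$: no system with symmetric communication and all $\gamma_i\in[1,\rho]$ is unstable.
- It *tolerates the asymmetry* $\kappa>1$: no system with $\Gamma=I$ and communication asymmetry at most $\kappa$ is unstable.

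**Remark 1.** Eigenvalues depend continuously on the weights. An unstable system with disconnected graphs thus stays unstable when its components, and any further areas, are joined by sufficiently weak symmetric lines and links. Counterexamples to Objective 1 may therefore be disconnected.

Performance is measured without implementation errors. A system is *nominal* if $\Gamma=I$ and both graphs are symmetric and connected. It *settles* if $\omega$, $V$ and $P^{\rm gen}$ converge from rest under all constant disturbances.

**Objective 2.** Nominal systems should settle, and the following static errors should be small:
$$e^{\rm gen}=\sup_{P^{\rm dc}\ne0,\;P^m=0}\frac{\|P^{\rm gen}(\infty)+\frac1n1_n1_n^TP^{\rm dc}\|}{\|P^{\rm dc}\|},$$
the error $e^{\rm gen}_{\rm ac}$ defined likewise with $P^m$ and $P^{\rm dc}$ exchanged, and the mean voltage error $e^V=|\frac1n1_n^TV(\infty)|$ for $P^{\rm dc}=1_n$ and $P^m=0$.

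For a nominal system that settles, the final value theorem gives
$$e^V=\lim_{s\downarrow0}1/|Y(s,0)|<\infty,\tag{9}$$
so $e^V$ depends only on the controller.

By (4) and (5), $P^{\rm gen}=\mathcal L_RV-P^{\rm dc}-P^m+s(CV+m\omega)$. Uniform disturbances are thus shared exactly. On the invariant subspace $1_n^\perp$,
$$P^{\rm gen}(\infty)=-X(0)P^{\rm dc}+(T(0)-I)P^m,\tag{10}$$
where
$$X(s)=Y(\mathcal L_R+Y)^{-1},\qquad T(s)=\mathcal L_R(\mathcal L_R+Y)^{-1}H.$$
Here $Y$ and $H$ are evaluated at $(s,\mathcal L_c)$, and values at $s=0$ are limits.

## IV. Distributed averaging MTDC control

We recall the controller of [1], with uniform positive gains:
$$\begin{aligned}P^{\rm gen}&=-k^{d}\omega-\frac{k^V}{k^\omega}k^I\eta,\\ \dot\eta&=k^I\omega-\delta\mathcal L_c\eta,\\ P^{\rm inj}&=k^\omega\omega-k^VU.\end{aligned}\tag{11}$$
The gains $k^d$ and $k^I$ are called $k^{\rm droop}$ and $k^{\rm droop,I}$ in [1].

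**Theorem 1** ([1])**.** Every nominal system with the controller (11) is asymptotically stable.

To compute the admittance of (11), define
$$r=\frac{k^\omega}{ms+k^d+k^\omega},\quad \xi=\frac{k^I}{k^\omega}\eta,\quad \alpha=k^V\Big(\frac{k^I}{k^\omega}\Big)^2,\quad \beta_0=\frac{k^d}{k^d+k^\omega}.$$
Without disturbances, (5) gives $k^\omega\omega=k^Vr(U-\xi)$. The remaining equations become
$$\begin{aligned}(1-r)U+r\xi&=-(CsI+\mathcal L_R)V/k^V,\\ r(\xi-U)&=-(sI+\delta\mathcal L_c)\xi/\alpha.\end{aligned}\tag{12}$$
At $s=0$ we have $r=1-\beta_0$, and hence
$$Y(0,\lambda)=k^V\Big(\beta_0+\frac{\alpha(1-\beta_0)^2}{\alpha(1-\beta_0)+\delta\lambda}\Big).\tag{13}$$

The controller opposes a common voltage deviation with the gain $k^V$. When $\delta\lambda$ is large, it opposes voltage differences only with the gain $\beta_0k^V$. This is the benefit of communication, since the differences are needed to transfer power. The next section shows how small this ratio can be for any controller.

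## V. Robustness limits of distributed secondary frequency control

For $\rho>1$, define
$$\tau=\frac{\sqrt\rho-1}{\sqrt\rho+1}=\tanh\frac{\ln\rho}{4},\qquad \beta(\rho)=\frac{\tau^2}{1+\tau^2}=\frac12-\frac{\sqrt\rho}{1+\rho}.\tag{14}$$

### A. Stability analysis

We first construct the DC grids and the communication graphs that expose a lack of robustness. The DC construction uses the standard representation of a signed graph by a double cover.

**Lemma 1.** Let $W\in\mathbb R^{N\times N}$ and $\sigma\in\{\pm1\}^N$ satisfy $\sigma^TW\sigma<0$. Then $\operatorname{diag}(W,W)+\mathcal L_R$ is singular for some connected DC grid on $2N$ terminals.

*Proof.* Let $\mathcal L_P$ be the Laplacian of the path $1,\dots,N$ with unit weights, and let $L=\operatorname{diag}(\sigma)\mathcal L_P\operatorname{diag}(\sigma)$. The kernel of $L$ is spanned by $\sigma$. By (3), $\det(W+gL)<0$ for some large $g$. Since $\det(W+gL+tI)\to+\infty$ as $t\to\infty$, there are $t>0$ and $v\ne0$ with $(W+gL+tI)v=0$.

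Label the terminals $(i,a)$ with $a=\pm1$. Join $(i,1)$ to $(i,-1)$ with conductance $t/2$, and join $(i,a)$ to $(i+1,a\sigma_i\sigma_{i+1})$ with conductance $g$. This grid is a connected ladder. Its Laplacian maps $(v,-v)$ to $((gL+tI)v,-(gL+tI)v)$, so $(v,-v)$ is the required null vector. ∎

**Lemma 2.** Let $\lambda>0$, let $\sigma\in\{\pm1\}^N$ be nonconstant, and let $\pi$ be positive with $1_N^T\pi=1$. Let $S_1,\dots,S_J$ be the level sets of $x_i=\sigma_i/\pi_i$, in decreasing order of $x_i$. There is a communication graph that links only consecutive level sets, satisfies $\pi_ic_{ij}=\pi_jc_{ji}$, and has
$$\pi^T\mathcal L_c=0,\qquad u^T\mathcal L_c=\lambda u^T,\quad\text{where } u=\sigma-(1_N^T\sigma)\pi.$$

*Proof.* Let $\bar x=\pi^Tx=1_N^T\sigma$, so that $u_i=\pi_i(x_i-\bar x)$. Let $F_l$ be the sum of $u_i$ over $S_1\cup\dots\cup S_l$. Then $F_0=F_J=0$. Moreover $F_l>0$ for $0<l<J$, because the levels decrease.

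For $i\in S_l$ and $j\in S_{l+1}$, set
$$w_{ij}=w_{ji}=\frac{\lambda F_l}{|S_l||S_{l+1}|(x_i-x_j)}>0,$$
and let $\mathcal L_w$ be the resulting Laplacian. The vector $u$ is constant on each level set, so for $i\in S_l$,
$$(\mathcal L_wx)_i=\lambda(F_l-F_{l-1})/|S_l|=\lambda u_i.$$
Take $c_{ij}=w_{ij}/\pi_i$. Then $\mathcal L_c^T\pi=\mathcal L_w1_N=0$ and $\mathcal L_c^Tu=\mathcal L_w(x-\bar x1_N)=\lambda u$. ∎

**Theorem 2.** Consider any controller (6). Let $\beta=\beta(\rho)$ if it tolerates the gain spread $\rho$, or let $\beta=1/2$ if it tolerates some asymmetry $\kappa>1$. Then for every $\lambda>0$ and $\beta'\in(0,\beta)$,
$$Y(s,\lambda)\ge\beta'Y(s,0)\ge0\quad\text{for all sufficiently small }s>0.$$

*Proof.* Take $N$ areas with a communication graph and sensor gains that the controller tolerates. For small $s>0$, let $W=CsI+K(s,\mathcal L_c)\Gamma$. We claim that $\sigma^TW\sigma\ge0$ for all $\sigma\in\{\pm1\}^N$. Otherwise, place two copies of this group on the grid of Lemma 1. By (8) the closed loop has the eigenvalue $s$, which contradicts Remark 1. The case $N=1$, $\Gamma=1$ gives $Y(s,0)\ge0$.

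For the graph of Lemma 2,
$$\sigma^TK(s,\mathcal L_c)=K(s,\lambda)u^T+K(s,0)(1_N^T\sigma)\pi^T.$$
Put $\nu=-(1_N^T\sigma)(\pi^T\Gamma\sigma)/\operatorname{tr}\Gamma$. Since $\sigma^T\Gamma\sigma=\operatorname{tr}\Gamma$, the claim reads
$$NCs+\operatorname{tr}\Gamma\,\big[(1+\nu)K(s,\lambda)-\nu K(s,0)\big]\ge0.$$
As $\operatorname{tr}\Gamma\ge N$, this implies
$$(1+\nu)Y(s,\lambda)\ge\nu Y(s,0).\tag{15}$$
It remains to make $\nu/(1+\nu)$ approach $\beta$.

*Gain spread.* Let $\pi$ be uniform, so that the graph is symmetric. Give $N_1$ areas $\sigma_i=1$ and $\gamma_i=\rho$, and give $N_2$ areas $\sigma_i=-1$ and $\gamma_i=1$. Then
$$\nu=\frac{N_2-N_1}{N_2+N_1}\cdot\frac{\rho N_1-N_2}{\rho N_1+N_2},$$
which tends to $\tau^2$ as $N_2/N_1\to\sqrt\rho$.

*Asymmetry.* Let $\Gamma=I$. Give $k$ areas $\sigma_i=1$ and the unnormalized weight $\pi_i=1$. Give the other areas $\sigma_i=-1$ and the weights $\kappa^{-1},\dots,\kappa^{-(N-k)}$. The weights of consecutive level sets differ by the factor $\kappa$, so the asymmetry is at most $\kappa$. We obtain
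$$\nu=\Big(1-\frac{2k}N\Big)\frac{k-\Sigma}{k+\Sigma},\qquad \Sigma=\sum_{j=1}^{N-k}\kappa^{-j}<\frac1{\kappa-1}.\tag{16}$$
For an integer $M\ge3$, choose $k\ge M/(\kappa-1)$ and $N=Mk$. Then $\nu\ge(1-2/M)^2$, which tends to one as $M\to\infty$. ∎

**Remark 2.** In these examples, each group places most of its generators in one half of the DC grid but weights its measurements towards the other half. The effect does not depend on the form (6). Let $K$ be the static gain from $U$ to $-P^{\rm inj}$, assumed finite, of any linear controller for $N$ areas, even a centralized one. Suppose that two independent copies are never unstable on a common DC grid with gains in $[1,\rho]$. Lemma 1 gives $\sigma^TK\Gamma\sigma\ge0$. Averaging over simultaneous permutations of $\sigma$ and $\Gamma$ gives $(1+\nu)b\ge\nu a$, where $a=1_N^TK1_N/N$, $b=(\operatorname{tr}K-a)/(N-1)$, and $\nu$ is as in the gain spread case.

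We now show that for the controller (11) the necessary condition is also sufficient. The proof replaces the quadratic energy of [1] by $p$th powers with a frequency-dependent weight.

**Lemma 3.** Consider (11) with any DC grid and a strongly connected communication graph. Suppose that one of the following holds:

(a) $\pi$ is uniform and all $\gamma_i\in[1,\rho]$;

(b) $\Gamma=I$ and $\max_i\pi_i\le\rho\min_i\pi_i$.

If $\beta_0\ge\beta(\rho)$, the system is not unstable. If $\beta_0>\beta(\rho)$, it is asymptotically stable.

*Proof.* Let $w^2=k^d/k^\omega$ with $w>0$. The two hypotheses on $\beta_0$ mean $w\ge\tau$ and $w>\tau$. Fix $s$ with $\operatorname{Re}s\ge0$, and put $a=\operatorname{Re}r$ and $q=\operatorname{Re}(1/r)$. Then
$$q\ge1+w^2,\qquad |r|^2=a/q,\qquad 0<a\le1/q.$$

Choose $p=2/(1+\tau^2)$ in case (a) and $p=2/(1-\tau^2)$ in case (b). We will find $h>0$ such that, with $x_i=h\pi_i\gamma_i^{p-1}$,
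$$F_i:=\operatorname{Re}\Big[\overline{\psi_p(U_i)}\big((1-r)U_i+r\xi_i\big)+x_i\overline{\psi_p(\xi_i)}\,r(\xi_i-U_i)\Big]\ge0\tag{17}$$
for all $i$ and all $U_i,\xi_i\in\mathbb C$.

Let $A=|U_i|^p$ and $B=x_i|\xi_i|^p$. If $AB=0$, then $F_i=(1-a)A+aB$, which is positive unless $U_i=\xi_i=0$. Otherwise let $t=|\xi_i|/|U_i|$. Minimizing over the relative phase of $U_i$ and $\xi_i$ gives
$$F_i\ge(1-a)A+aB-|rAt-\bar rB/t|,$$
where $|rAt-\bar rB/t|^2=|r|^2(At+B/t)^2-4a^2AB$.

Define real numbers $v$ and $y$ by $e^{2v}=(1-a)A/(aB)$ and $e^{2y}=t^2A/B$. Then
$$(1-a)A+aB=2\sqrt{a(1-a)AB}\cosh v,\qquad At+B/t=2\sqrt{AB}\cosh y.$$
Hence $F_i\ge0$ if $\cosh^2y\le q+q(1-a)\sinh^2v$. Since $q(1-a)\ge q-1\ge w^2$, it suffices that
$$|\sinh y|\le w\cosh v,\tag{18}$$
and strict inequality here gives $F_i>0$.

From $A/B=1/(x_it^p)$ we obtain
$$y=(1-2/p)v-\tfrac1p\ln x_i+y_0,$$
where $y_0$ depends only on $a$ and $p$. In both cases $|1-2/p|=\tau^2$. In both cases, too, the numbers $\frac1p\ln x_i$ lie in an interval of length
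$$\tfrac12(1-\tau^2)\ln\rho=2(1-\tau^2)v_0,\qquad v_0=\operatorname{artanh}\tau.$$
Choose $h$ so that this interval is centered at $y_0$. Then
$$|y|\le\tau^2|v|+(1-\tau^2)v_0.$$

The even function $f(v)=\operatorname{arsinh}(\tau\cosh v)$ is convex, because
$$f'(v)=\frac{\tau\sinh v}{\sqrt{1+\tau^2+\tau^2\sinh^2v}}$$
is increasing. Moreover $f(v_0)=v_0$ and $f'(v_0)=\tau^2$. The bound on $|y|$ is thus the tangent of $f$ at $v_0$, evaluated at $|v|$. It follows that $|\sinh y|\le\tau\cosh v$. This proves (18) and (17).

Now let $(V,\xi)$ solve (12). Multiply the $i$th row of the first equation by $\overline{\psi_p(V_i)}=\gamma_i^{1-p}\overline{\psi_p(U_i)}$, and that of the second by $h\pi_i\overline{\psi_p(\xi_i)}$. Summing the real parts and applying (2) to both Laplacians gives
$$\sum_i\gamma_i^{1-p}F_i\le-\operatorname{Re}s\sum_i\Big(\frac C{k^V}|V_i|^p+\frac{h\pi_i}\alpha|\xi_i|^p\Big).$$
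If $\operatorname{Re}s>0$, or if $w>\tau$, this forces $V=\xi=0$ and hence $\omega=0$. Thus $s$ is not an eigenvalue. ∎

**Theorem 3.** The controller (11) has the following margins.

1. It tolerates the gain spread $\rho$ if and only if $\beta_0\ge\beta(\rho)$. This holds for all $\rho$ if $k^d\ge k^\omega$. Otherwise it holds exactly for
$$\rho\le\rho_0=\left(\frac{\sqrt{k^\omega}+\sqrt{k^d}}{\sqrt{k^\omega}-\sqrt{k^d}}\right)^2.$$
2. It tolerates an asymmetry $\kappa>1$ if and only if $k^d\ge k^\omega$. In that case every system with $\Gamma=I$ and a strongly connected directed communication graph is asymptotically stable.
3. Let $k^d<k^\omega$ and $\Gamma=I$. No connected $n$-terminal system with asymmetry at most $\rho_0^{1/(n-1)}$ is unstable. For all large $n$, some connected $n$-terminal system with asymmetry $1+O(1/n)$ is unstable.

*Proof.* By (13), $Y(0,\lambda)/Y(0,0)\to\beta_0$ as $\lambda\to\infty$. Necessity in parts 1 and 2 therefore follows from Theorem 2. Sufficiency in part 1 is Lemma 3(a). If $k^d\ge k^\omega$, then $\beta_0\ge1/2>\beta(\rho)$ for every $\rho$, so Lemma 3(b) completes part 2.

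The first statement of part 3 follows from (1) and Lemma 3(b). For the second, fix $M\ge 3$ with $(1-2/M)^2>k^d/k^\omega$. Use the construction (16) with $k=\lfloor n/(2M)\rfloor$, $N=Mk$ and $\kappa=1+M/k$. Then $\nu/(1+\nu)>\beta_0$, so (15) fails for large $\lambda$ and small $s$. This gives an unstable system with $2N\le n$ terminals, which Remark 1 extends to $n$ terminals. ∎

### B. Equilibrium analysis

We can now state the main result. The robustness requirement concerns all networks, but its cost is paid on each individual network, even when no implementation error is present.

**Theorem 4.** Consider any controller (6). Let $\beta=\beta(\rho)$ if it tolerates the gain spread $\rho$, or let $\beta=1/2$ if it tolerates some asymmetry $\kappa>1$. Consider any nominal system with $n\ge2$ that settles, and let $\mu$ be the smallest positive eigenvalue of $\mathcal L_R$.

1. The static errors satisfy
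$$e^{\rm gen}\ge\frac{\beta}{\beta+\mu e^V}.\tag{19}$$
2. The bound (19) is sharp for every pair of nominal graphs and every $e^V>0$. The controller (11) with $k^V=1/e^V$ and $\beta_0=\beta$ has the required tolerance for all $\delta>0$, and its sharing error tends to the right-hand side of (19) as $\delta\to\infty$.
3. If the systems with the DC Laplacians $g\mathcal L_R$ settle for all $g\ge1$, then
$$\sup_{g\ge1}e^{\rm gen}_{\rm ac}\ge\frac{\beta}{\beta+2\mu e^V}.\tag{20}$$

*Proof.* All matrices are restricted to $1_n^\perp$. Fix $\beta'\in(0,\beta)$. By (9) and Theorem 2, for small $s>0$ the symmetric matrix $Y=Y(s,\mathcal L_c)$ satisfies $Y\ge\beta'Y(s,0)I>0$. The eigenvalues of $X(s)$ therefore lie in $(0,1)$. Testing with an eigenvector of $\mathcal L_R$ for $\mu$ shows that the largest of them is
$$\max_{v\neq 0}\frac{v^TYv}{v^T(\mathcal L_R+Y)v}\ge\frac{\beta'Y(s,0)}{\beta'Y(s,0)+\mu}.$$
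Let $s\downarrow0$ and then $\beta'\uparrow\beta$. We conclude that $X(0)$ has a real eigenvalue $x$ with
$$\frac\beta{\beta+\mu e^V}\le x\le1.$$
Taking the eigenvector as $P^{\rm dc}$ in (10) proves (19).

For part 2, the tolerance follows from Theorem 3 and settling from Theorem 1. By (9) and (13), $e^V=1/k^V$, and
$$X(0)\to\beta k^V(\mathcal L_R+\beta k^VI)^{-1}\quad\text{as }\delta\to\infty.$$
The norm of this limit is the right-hand side of (19).

For part 3, denote the supremum by $e$. We may assume $e<1$. Let $T_g$ be the matrix $T(0)$ for the grid $g\mathcal L_R$. The identity $I-X=(I+Y\mathcal L_R^{-1})^{-1}$ gives, in the limit $s\downarrow0$,
$$T_1=\big(I-(1-1/g)X(0)\big)T_g.$$
Since $\|T_g-I\|\le e<1$, we can choose $d$ so that $T_gd$ is an eigenvector of $X(0)$ for $x$. Then
$$(1-e)\|d\|\le\|T_1d\|\le\big(1-(1-1/g)x\big)(1+e)\|d\|.$$
Letting $g\to\infty$ gives $e\ge x/(2-x)$, which implies (20). ∎

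**Remark 3.** The proofs of (19) and (20) work in every vector norm, including the maximum norm used in [1]. Droop control without communication gives equality in (19) with $\beta=1$. At a given $e^{\rm gen}$, communication can therefore reduce $e^V$ to the fraction $\beta$ of its droop value, and no further.

**Remark 4.** Zero frequency error costs nothing extra. Let each converter simulate (5) and (11) internally, with a state $\zeta_i$ in place of $P_i^m$, and inject the simulated power. Let the generators use $P^{\rm gen}=P^{\rm inj}-k^d\omega-\zeta$ and $\dot\zeta=k^I\omega$. The true frequencies then obey a stable equation that the DC side does not enter, and $\omega\to0$. The function $K$, the margins, $e^V$ and $e^{\rm gen}$ are unchanged.

## VI. Exact power sharing

Call a controller *exact* if all nominal two-terminal systems settle, and either all have $e^{\rm gen}=0$ or all have $e^{\rm gen}_{\rm ac}=0$. By Theorem 4, an exact controller has no margin that is uniform in $n$. We now determine how fast its margin vanishes.

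The next proof uses a sign test on static gains, as in [14]. The sensitivity it exploits is an entry of the relative gain array [15] of an integer matrix.

**Theorem 5.** Consider an exact controller (6). Let $\ell\ge1$ be an integer and let $\varepsilon>1/(2^\ell-1)$.

1. There is an unstable system with $3\ell+5$ terminals in which both graphs are paths and the only error is one sensor gain equal to $1+\varepsilon$. There is also one in which the only error is one link with $c_{ji}=(1+\varepsilon)c_{ij}$.
2. For any $R,c>0$, there is an unstable system in which both graphs are connected with degree at most four, all lines have resistance $R$, all link weights equal $c$, and all $\gamma_i\in\{1,1+\varepsilon\}$. The same holds with $\Gamma=I$ and link weights in $\{c,(1+\varepsilon)c\}$. No bound on the size is claimed here.

*Proof.* On two terminals, the positive eigenvalues $\mu$ and $\lambda$ of the two Laplacians are arbitrary. By (10), exactness means that $Y/(\mu+Y)\to0$, or that $\mu H/(\mu+Y)\to1$, as $s\downarrow0$. In the second case, divide the limits for $\mu=1$ and $\mu=2$. In both cases $Y(s,\lambda)\to0$, and so $K(s,\lambda)\to0$, for every $\lambda>0$. By (9), $K(s,0)$ stays bounded away from zero.

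We partition the areas in two ways: into $\ell+2$ *groups*, and into $\ell+2$ *regions* labelled $0,\dots,\ell$ and $*$.

- The first group is a pair, with one area in each of the regions $\ell$ and $*$.
- The second group has one area in each of the regions $\ell$, $*$ and $0$.
- For $k=1,\dots,\ell$, a further group has two areas in region $k-1$ and one in region $k$.

Let $E$ and $F$ be the indicator matrices of the groups and the regions, and let $M=E^TF$. The equation $Mx=e_1$ reads
$$x_\ell+x_*=1,\qquad x_\ell+x_*+x_0=0,\qquad x_k=-2x_{k-1}.$$
It has a unique solution, so $M$ is invertible. The solution has $x_\ell=-(-2)^\ell$ and $x_*=1+(-2)^\ell$. Thus some region $b\in\{\ell,*\}$ has $x_b\le1-2^\ell$, and hence $1+\varepsilon x_b<0$.

Connect each group by a communication path with weights $c$. Let $i$ be the area of the pair that lies in region $b$, and let $j$ be its partner. Set either $\gamma_i=1+\varepsilon$ or $c_{ji}=(1+\varepsilon)c$. In both cases $\mathcal L_c$ is diagonalizable with nonnegative eigenvalues. Its spectral decomposition gives
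$$CsI+K(s,\mathcal L_c)\Gamma=K(s,0)W+\Delta(s),\qquad W=EDE^T(I+\varepsilon e_ie_i^T),$$
where $D$ is a positive diagonal matrix and $\Delta(s)\to0$ as $s\downarrow0$.

Consider a DC grid with exactly $\ell+2$ components, and let $S$ be their indicator matrix. Since $W$ has rank $\ell+2$, the function $\det(\mathcal L_R+\Delta+yW)$ is a polynomial in $y$ of degree at most $\ell+2$. Its coefficients are continuous in $\Delta$. By (3), it equals $c_Ly^{\ell+2}\det(S^TWS)$ when $\Delta=0$. Therefore
$$\frac{\det\big(CsI+\mathcal L_R+K(s,\mathcal L_c)\Gamma\big)}{K(s,0)^{\ell+2}}\to c_L\det(S^TWS)\quad\text{as }s\downarrow0.$$

We compare two such grids, whose components are paths with line resistance $R$. In the first, the components are the groups. Then $E^TWE$ is a positive diagonal matrix. In the second, they are the regions. Then
$$\det(F^TWF)=\det\big(M^TD(M+\varepsilon e_1e_b^T)\big)=\det D\,(\det M)^2(1+\varepsilon x_b)<0.$$
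By (8), the two monic characteristic polynomials have opposite signs at small $s>0$. The negative one has a positive root, so one of the two systems is unstable. Joining its paths end to end, as in Remark 1, proves part 1.

For part 2, arrange an odd number of copies of the unstable disconnected system in a row. Join corresponding areas of consecutive copies by a line of resistance $R$ and a symmetric link of weight $c$. In the middle copy only, join the paths end to end with such lines and links. Both graphs are now connected, with degree at most four.

Let $\vartheta$ be the smallest positive Laplacian eigenvalue of the unit-weight path that indexes the copies, and let $\phi$ be its eigenvector. This vector vanishes at the middle copy. The vectors $v\otimes\phi$ thus form an invariant subspace, on which the new Laplacians and the new gain matrix act as $\mathcal L_R+(\vartheta/R)I$, $\mathcal L_c+c\vartheta I$ and $\Gamma$. As the number of copies grows, $\vartheta\to0$. The unstable eigenvalue therefore persists by continuity. ∎

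To show that the exponential rate is of the right order, we use a consensus integrator of the type in [5], together with local frequency restoration:
$$\begin{aligned}P^{\rm inj}&=k^V(\theta-U),&\dot\theta&=-\mathcal L_cP^{\rm gen},\\ P^{\rm gen}&=P^{\rm inj}-k^d\omega-\zeta,&\dot\zeta&=k^I\omega.\end{aligned}\tag{21}$$

**Theorem 6.** Consider (21) with positive gains on $n$ terminals, and let $\varepsilon=4^{-n}/(4n)$. Suppose that both graphs are connected, all $\gamma_i\in[1,1+\varepsilon]$, and the asymmetry is at most $1+\varepsilon$. Under constant disturbances, every trajectory converges, with $\omega\to0$ and $P_i^{\rm gen}\to-\frac1n1_n^T(P^m+P^{\rm dc})$ for all $i$.

*Proof.* The subsystem $(\omega,\zeta)$ is asymptotically stable and is not driven by $(V,\theta)$. Up to a positive factor, the characteristic polynomial of the subsystem $(V,\theta)$ is
$$\chi(s)=\det\big(sI+\Gamma^{-1}(sI/k^V+\mathcal L_c)(CsI+\mathcal L_R)\big).$$
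Let $\chi_0$ be the same polynomial for $\Gamma=I$ and the symmetric Laplacian $\mathcal L_0$ with weights $\max(c_{ij},c_{ji})$. Then
$$\chi_0(s)=\det(CsI+\mathcal L_R)\,\det\big(s(CsI+\mathcal L_R)^{-1}+sI/k^V+\mathcal L_0\big).$$
The last matrix has a definite imaginary part for nonreal $s$, and it is positive definite for $s>0$. As $s\to0$ it tends to the positive definite matrix $1_n1_n^T/(nC)+\mathcal L_0$. Hence the $2n$ roots of $\chi_0$ are real and nonpositive, and the root at zero is simple. Since $|s+a|\ge(|s|+a)/\sqrt2$ for $a\ge0$ and $\operatorname{Re}s\ge0$,
$$|\chi_0(s)|\ge2^{-n}\chi_0(|s|)\qquad\text{for }\operatorname{Re}s\ge0.\tag{22}$$

Let $\mathcal B$ have the columns $e_i$ and $e_i-e_j$, $i<j$. We can write
$$CsI+\mathcal L_R=\mathcal BD_R\mathcal B^T,\qquad sI/k^V+\mathcal L_0=\mathcal BD_c\mathcal B^T,\qquad \Gamma^{-1}(sI/k^V+\mathcal L_c)=\tilde{\mathcal B}D_c\mathcal B^T.$$
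The matrices $D_R$ and $D_c$ are diagonal, and their entries are nonnegative constants or positive multiples of $s$. Each entry of $\tilde{\mathcal B}$ is the corresponding entry of $\mathcal B$ times a factor in $[1-2\varepsilon,1]$. The Cauchy–Binet formula gives
$$\chi(s)=\sum_{k=0}^ns^{n-k}\sum_{|\mathcal I|=|\mathcal J|=k}\det D_c[\mathcal I]\,\det D_R[\mathcal J]\;d_{\mathcal{IJ}}\,\tilde d_{\mathcal{IJ}},$$
where $\mathcal I,\mathcal J$ are sets of columns, $d_{\mathcal{IJ}}=\det(\mathcal B_{\mathcal J}^T\mathcal B_{\mathcal I})$ and $\tilde d_{\mathcal{IJ}}=\det(\mathcal B_{\mathcal J}^T\tilde{\mathcal B}_{\mathcal I})$. The polynomial $\chi_0$ is the same sum with $d_{\mathcal{IJ}}$ in place of $\tilde d_{\mathcal{IJ}}$.

The columns of $\mathcal B$ have norm at most $\sqrt2$. Multilinearity and Hadamard's inequality give
$$|\tilde d_{\mathcal{IJ}}-d_{\mathcal{IJ}}|\le\varepsilon':=2^n\big((1+2\varepsilon)^n-1\big)<2^n\cdot4n\varepsilon=2^{-n}.$$
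Each $d_{\mathcal{IJ}}$ is an integer, so $|d_{\mathcal{IJ}}|\le d_{\mathcal{IJ}}^2$. Therefore $|\chi(s)-\chi_0(s)|\le\varepsilon'\chi_0(|s|)$. By (22), the only root of $\chi$ in the closed right half plane is a simple root at zero.

This root corresponds to $\pi^T\theta$, which is constant for all inputs. Hence every trajectory converges. In the limit $\omega=0$ and $\mathcal L_cP^{\rm gen}=0$, so all $P_i^{\rm gen}$ are equal. Summing (4) and (5) gives their value. ∎

By Theorems 5 and 6 and Remark 1, the largest relative error $\varepsilon_n$ of either kind that an exact controller can tolerate on all $n$-terminal systems satisfies
$$\frac{4^{-n}}{4n}\le\varepsilon_n\le\frac1{2^{\lfloor(n-5)/3\rfloor}-1}\qquad(n\ge8).$$

## VII. Numerical examples

We evaluate the formulas for the gains $k^\omega=9000$ and $k^d=8$ used in [1]. The numbers refer to the model (4)–(5), not to the detailed simulation model of that paper.

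These gains give $\beta_0=1/1126$. By Theorem 3, the exact margin for the sensor gain spread is $\rho_0\approx1.1267$, uniformly in $n$. By Theorem 4, no controller (6) with this margin has a smaller $e^{\rm gen}$ at the same $e^V$ than (11) has in the limit of large $\delta$.

The margin for asymmetry depends on the size. On six terminals, an asymmetry of $\rho_0^{1/5}\approx1.024$ is always safe. On the other hand, (16) with $k=5$, $N=11$ and $\kappa=1.07$ gives $\nu\approx0.0022$, which exceeds $k^d/k^\omega\approx0.0009$. Thus some 22-terminal system is unstable although opposite link weights differ by only 7%.

For every exact controller, Theorem 5 with $\ell=7$ gives an unstable 26-terminal system with a single error of 1%. With $\ell=10$, an error of 0.1% suffices on 35 terminals.

## VIII. Discussion and Conclusions

We have determined the static cost of robust, topology-independent stability for linear distributed control of identical AC areas through a resistive MTDC grid. The cost is described by one constant, which is $1/2-\sqrt\rho/(1+\rho)$ for a sensor gain spread $\rho$ and $1/2$ for any asymmetry of the link weights. The controller of [1] approaches the resulting frontier for DC-side disturbances. Within this class, its sharing error can be removed only by accepting a margin that is exponentially small in the number of terminals.

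The results are worst-case statements. The sharp constants use unrestricted conductances and link weights, and the unstable modes that we construct may be slow. For exact controllers, Theorem 5 shows that fixed line parameters, bounded degrees and low communication gains do not restore a margin. We have not shown that the AC-side bound (20) is sharp. Nonlinear and time-varying controllers are not covered, and neither are controllers that use knowledge of the DC grid. Determining how much such knowledge is needed to pass the frontier is a natural next step.

## References

[1] M. Andreasson, R. Wiget, D. V. Dimarogonas, K. H. Johansson and G. Andersson, "Distributed secondary frequency control through MTDC transmission systems," arXiv:1503.07358, 2015.

[2] M. Andreasson, R. Wiget, D. V. Dimarogonas, K. H. Johansson and G. Andersson, "Distributed primary frequency control through multi-terminal HVDC transmission systems," arXiv:1409.8013, 2014.

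[3] M. Andreasson, R. Wiget, D. V. Dimarogonas, K. H. Johansson and G. Andersson, "Distributed frequency control through MTDC transmission systems," *IEEE Trans. Power Systems*, vol. 32, 2017.

[4] S. Trip, M. Cucuzzella, X. Cheng and J. Scherpen, "Distributed averaging control for voltage regulation and current sharing in DC microgrids," *IEEE Control Systems Letters*, vol. 3, 2019.

[5] M. Tucci, L. Meng, J. M. Guerrero and G. Ferrari-Trecate, "Stable current sharing and voltage balancing in DC microgrids: A consensus-based secondary control layer," *Automatica*, vol. 95, 2018. Extended version: arXiv:1603.03624.

[6] J. W. Simpson-Porco, "On stability of distributed-averaging proportional-integral frequency control in power systems," *IEEE Control Systems Letters*, vol. 5, 2021.

[7] E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis and F. Dörfler, "Robust decentralized secondary frequency control in power systems: Merits and tradeoffs," *IEEE Trans. Automatic Control*, vol. 64, 2019.

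[8] E. Tegling, B. Bamieh and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.

[9] R. Pates and E. Mallada, "Robust scale-free synthesis for frequency control in power systems," *IEEE Trans. Control of Network Systems*, vol. 6, 2019.

[10] L. Hallinan and I. Lestas, "Decentralised plug-and-play stability conditions for AC grids, Part I," arXiv:2609.07315, 2026.

[11] A. Ringh, X. Mao, W. Chen, L. Qiu and S. Z. Khong, "Gain and phase type multipliers for structured feedback robustness," arXiv:2203.11837, 2022.

[12] V. Anantharam and P. Tsoucas, "A proof of the Markov chain tree theorem," *Statistics & Probability Letters*, vol. 8, 1989.

[13] G. Lumer and R. S. Phillips, "Dissipative operators in a Banach space," *Pacific Journal of Mathematics*, vol. 11, 1961.

[14] P. Grosdidier, M. Morari and B. R. Holt, "Closed-loop properties from steady-state gain information," *Industrial & Engineering Chemistry Fundamentals*, vol. 24, 1985.

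[15] E. H. Bristol, "On a new measure of interaction for multivariable process control," *IEEE Trans. Automatic Control*, vol. 11, 1966.
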